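# Dense Subdifferentiability of Convex Functions without Order Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Banach space ordered by a closed normal cone. We prove that all continuous convex $Y$-valued functions on open convex subsets of separable Banach spaces are densely Gâteaux differentiable if and only if no positive operator embeds $C[0,1]$ isomorphically into $Y$. In that case the exceptional points lie on countably many Lipschitz hypersurfaces. For separable $Y$ the same condition characterizes the density of the domain of the subdifferential. For a separable Banach lattice $Y$ it gives density on every Gâteaux differentiability space. If $Y$ is separable and all Banach spaces are admitted as domains, then the space $c$ takes the place of $C[0,1]$.

**Keywords:** *Convex operators, subdifferentials, Gâteaux differentiability, normal cones, Lipschitz surfaces, scalarization*

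**AMS subject classification:** 46 G 05, 46 B 40, 49 J 52, 90 C 48

## 1. Introduction

By the theorem of Brøndsted and Rockafellar [6], a proper lower semicontinuous convex function on a Banach space has subgradients on a dense subset of its domain. Henkel [9] studied the corresponding problem for continuous convex functions from a Banach space $X$ into a Banach lattice $Y$. The density theorem of [9] assumes that the cone has a weakly compact base, and that $Y$ is order complete or $X$ is a Gâteaux differentiability space. It produces operators which satisfy the subgradient inequality after one scalarization. The space $C[0,1]$ is set aside there because it is not order complete.

This raises the question of which range spaces give a dense set of points where the full vector inequality can be satisfied. Continuity is a natural assumption here, since two lower semicontinuous convex functions need not have a common point of subdifferentiability (Phelps [17]).

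The earlier results known to us require some completeness or compactness of the order. Valadier [20], Zowe [23], Fel'dman [8] and Borwein [4] obtained subgradients at every point of continuity under such hypotheses, and Németh [16] studied their relation to the existence of directional derivatives. Generic differentiability was treated by Borwein [3, 5] and Kirov [12], and necessary conditions are given in [5] for countably order complete Banach lattices. Veselý and Zajíček [21] obtained finer estimates of the exceptional sets for countably Daniell range spaces. In all these results the hypotheses provide limits for monotone difference quotients. Such limits can be missing already in the space $c$ of convergent sequences.

We show that density does not depend on these limits. For separable spaces and closed normal cones, the only obstruction is the example set aside in [9]. Our main result (Theorem 1) is the following alternative.

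- If $Y$ contains no positive copy of $C[0,1]$, then every continuous convex function from a separable Banach space into $Y$ is Gâteaux differentiable outside countably many Lipschitz hypersurfaces. Its singular points of order $k$ lie on countably many Lipschitz surfaces of codimension $k$.
- If $Y$ contains such a copy, then some continuous convex function on an interval is nowhere differentiable. If $Y$ is separable, the function can be chosen without any subgradient.

For $Y=\mathbb R$ the first statement goes back to Anderson and Klee [1] and Zajíček [22].

Copies of $C[0,1]$ have been constructed in related settings by Rosenthal [19], from operators on $C[0,1]$ whose adjoints have non-separable range, and by Lotz and Rosenthal [13] in Banach lattices. Michalak [15] obtained them from monotone functions with uncountably many discontinuities. His theorem is the closest relative of the one-dimensional case of Theorem 1. In our situation there is no lattice structure, and the one-sided derivatives need not exist in $Y$.

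Section 2 collects notation and auxiliary facts. Section 3 begins with a criterion for positive copies of $C[0,1]$ and then proves Theorem 1. It goes on to treat Gâteaux differentiability spaces, for ranges which are separable lattices or have a separable dual (Theorem 2), and arbitrary domains, for separable ranges (Theorem 3).

## 2. Preliminaries

All spaces are real. Throughout, $Y$ is a Banach space and $K\subset Y$ is a closed convex cone. We write $y\le y'$ if $y'-y\in K$. The cone is always supposed to be *normal*: there is a constant $\gamma$ such that $0\le y\le y'$ implies $\|y\|\le\gamma\|y'\|$. It need not be generating.

We denote by $K^*$ the dual cone and by $(K^*)^0$ the set of its elements which are strictly positive on $K\setminus\{0\}$. The set
$$Z=\{z^*\in K^*:\|z^*\|\le1\}$$
is weak\* compact.

**Lemma 1** (Krein; see, e.g., Jameson [11]). *The function $y\mapsto\max_{z^*\in Z}|z^*(y)|$ is an equivalent norm on $Y$.*

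We keep $Z$ fixed and use this norm from now on. Thus $-e\le y\le e$ implies $\|y\|\le\|e\|$, and an order interval $[a,b]$ has diameter $\|b-a\|$. The compactness of $Z$ gives
$$y_1\ge y_2\ge\dots\ge0,\quad \inf_n\|y_n\|\ge1\quad\Longrightarrow\quad \inf_n z^*(y_n)\ge1\ \text{ for some } z^*\in Z. \tag{1}$$

Let $U$ be a non-empty open convex subset of a Banach space $X$. A function $f:U\to Y$ is *convex* if $f(tx+(1-t)x')\le tf(x)+(1-t)f(x')$ for $x,x'\in U$ and $t\in[0,1]$. If $f$ is also continuous, then the convex functions $z^*\circ f$ $(z^*\in Z)$ are locally uniformly bounded. Hence $f$ is locally Lipschitz.

**Definition 1.** For $x\in U$, $k^0\in K$ and $\varepsilon\ge0$ we set
$$\partial^{\le}_{\varepsilon k^0}f(x)=\big\{T\in L(X,Y): Th\le f(x+h)-f(x)+\varepsilon k^0\ \text{ whenever } x+h\in U\big\}.$$
For $\varepsilon=0$ this is the *subdifferential* $\partial^\le f(x)$, and its elements are the *subgradients* of $f$ at $x$.

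The quotient $q_t(x,v)=t^{-1}(f(x+tv)-f(x))$ of a convex function increases with $t\ne0$. So we can define
$$j(x,v)=\lim_{t\downarrow0}\|q_t(x,v)-q_{-t}(x,v)\|,\qquad D_f(x)=\{v\in X:j(x,v)=0\}.$$
The limit is an infimum.

**Lemma 2.** *Let $f:U\to Y$ be continuous and convex, and let $x\in U$. Then $j(x,\cdot)$ is a continuous seminorm, and $v\in D_f(x)$ if and only if $\lim_{t\to0}q_t(x,v)$ exists in norm. If $D_f(x)=X$, then $f$ is Gâteaux differentiable at $x$ and $\partial^\le f(x)=\{f'(x)\}$.*

**Proof.** Write $p_t(v)=q_t(x,v)-q_{-t}(x,v)$. Convexity gives $0\le p_t(v+v')\le p_{2t}(v)+p_{2t}(v')$, so $j(x,\cdot)$ is subadditive. It is absolutely homogeneous, and $j(x,v)\le2L\|v\|$ for a local Lipschitz constant $L$.

For $0<|s|\le t$ the quotient $q_s(x,v)$ lies in $[q_{-t}(x,v),q_t(x,v)]$, which proves the second assertion. If $D_f(x)=X$, then the limit is sublinear, odd and bounded in $v$, so it belongs to $L(X,Y)$. Finally, $T$ is a subgradient exactly when $Tv$ lies in all these intervals, for every $v$ ∎

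**Definition 2.** For $k\in\mathbb N$ the *singular set of order $k$* is
$$\Sigma_k(f)=\{x\in U:\operatorname{codim}D_f(x)\ge k\}.$$
A *Lipschitz surface of codimension $k$* is a set $\{u+g(u):u\in H\}$, where $X=H\oplus V$, the subspace $H$ is closed, $\dim V=k$ and $g:H\to V$ is Lipschitz.

Thus $\Sigma_1(f)$ is the set where $f$ is not Gâteaux differentiable. Lipschitz surfaces are closed and nowhere dense. For $k=\dim X$ they are single points.

**Definition 3.** The space $Y$ *contains a positive copy* of a Banach lattice $E$ if there is a linear isomorphic embedding $S:E\to Y$ with $S(E_+)\subset K$. The cone $K$ is *regular* if every order bounded monotone sequence converges in norm.

The next two lemmas are known in substance. We include their short proofs.

**Lemma 3.** *The cone $K$ is regular if and only if $Y$ contains no positive copy of $c$.*

**Proof.** A positive copy of $c$ contains a divergent order bounded increasing sequence. Conversely, if $K$ is not regular, then there are $d_n,e\in K$ with
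$$\|d_n\|\ge1,\qquad d_1+\dots+d_n\le e\qquad(n\in\mathbb N). \tag{2}$$
The series $\sum d_n$ is weakly unconditionally Cauchy. By the theorem of Bessaga and Pełczyński [2] we may assume that $(d_n)$ is equivalent to the basis of $c_0$. After omitting one term if necessary, $e$ is outside its closed span. For $\xi\in c$ with limit $\xi_\infty$ put
$$S\xi=\xi_\infty e+\sum_n(\xi_n-\xi_\infty)d_n.$$
This is an isomorphic embedding. By (2) it is positive on eventually constant sequences, hence on $c$ ∎

**Lemma 4** (compare Fel'dman [8] and Borwein [4]). *If $K$ is regular, then every continuous convex $f:U\to Y$ has a subgradient at every $x\in U$.*

**Proof.** Order bounded monotone nets converge, since a non-Cauchy monotone net contains a non-Cauchy monotone sequence. Hence $P(h)=\lim_{t\downarrow0}q_t(x,h)$ exists and is sublinear. Every sublinear minorant of $P$ is bounded below by $-P(-h)$, so Zorn's lemma gives a minimal one, say $T$.

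For $v\in X$ the map $h\mapsto\lim_{t\to\infty}(T(h+tv)-tT(v))$ is a sublinear minorant of $T$, so it equals $T$. Taking $h=-v$ gives $T(-v)=-T(v)$. Thus $T$ is linear. It is bounded because $-P(-h)\le Th\le P(h)$ ∎

**Example 1.** The absence of positive copies of $C[0,1]$ is much weaker than regularity.

a) An Asplund space, or any space without a copy of $\ell_1$, contains no copy of $C[0,1]$, whatever the cone.

b) For a compact space $\Omega$, the lattice $C(\Omega)$ contains no positive copy of $C[0,1]$ if and only if $\Omega$ is scattered. Indeed, $C(\Omega)$ is then an Asplund space, while every other compact space maps onto $[0,1]$. The cone is regular only for finite $\Omega$.

c) The self-adjoint part of a unital $C^*$-algebra contains no positive copy of $C[0,1]$ if and only if all its elements have countable spectrum. Such algebras are Asplund spaces by [7, 10], and the converse follows from b). The cone is regular only in finite dimensions.

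d) A Banach lattice contains no positive copy of $C[0,1]$ if and only if every order bounded sequence has a weak Cauchy subsequence (Lotz and Rosenthal [13]).

Finally, $X$ is a *Gâteaux differentiability space* if every continuous convex real function on an open convex subset of $X$ is Gâteaux differentiable on a dense set. Weakly compactly generated spaces and Asplund spaces have this property [18].

## 3. The domain of the subdifferential

**3.1 Positive copies of $C[0,1]$.** The following criterion needs no lattice operations, and it tolerates small errors in the order relations.

**Lemma 5.** *The following assertions are equivalent:*

(i) *$Y$ contains a positive copy of $C[0,1]$.*

(ii) *There is a non-empty set $A\subset K$ with $\inf_{y\in A}\|y\|>0$ and $A\subset\overline{A+A+K}$.*

(iii) *There are a positive operator $S:C[0,1]\to Y$ with $\|S1\|\le\frac32$ and functionals $z_t^*\in Z$ $(0\le t\le1)$ such that $z_t^*(S\varphi)\ge\varphi(t)$ for all $\varphi\ge0$.*

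**Proof.** (i) ⇒ (ii). Let $S$ be a positive embedding. Take for $A$ the set of all $S\varphi$ where $\varphi\ge0$, and $\varphi\ge1$ on some non-degenerate interval. Every such $\varphi$ dominates the sum of two functions of the same kind.

(iii) ⇒ (i). The measure $S^*z_t^*-\delta_t$ is positive and has mass at most $\frac12$. Hence $\frac12\|\varphi\|\le\|S\varphi\|\le\frac32\|\varphi\|$.

(ii) ⇒ (iii). Rescale $A$ so that $\inf_A\|y\|=\frac98$, and choose $y_\emptyset\in A$ with $\|y_\emptyset\|\le\frac{11}8$. Let $\tau$ and $\sigma$ run through the finite $0$-$1$ sequences, and write $\sigma\succeq\tau$ if $\sigma$ extends $\tau$ or equals it. By (ii) we can choose $y_\tau\in A$ and $r_\tau\in Y$ recursively so that
$$y_\tau+r_\tau\ge y_{\tau0}+y_{\tau1},\qquad\sum_\tau\|r_\tau\|\le\tfrac18 .$$
Put $u_\tau=y_\tau+\sum_{\sigma\succeq\tau}r_\sigma$. Then
$$u_\tau\ge u_{\tau0}+u_{\tau1},\qquad\|u_\tau\|\ge1,\qquad\|u_\emptyset\|\le\tfrac32 .$$
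For $n\ge|\tau|$ we obtain
$$u_\tau\ \ge\sum_{\sigma\succeq\tau,\ |\sigma|=n}u_\sigma\ \ge\sum_{\sigma\succeq\tau,\ |\sigma|\ge n}r_\sigma .$$
The last sum tends to zero and $K$ is closed, so $u_\tau\ge0$.

Define $e_\emptyset=u_\emptyset$, $e_{\tau0}=u_{\tau0}$ and $e_{\tau1}=e_\tau-u_{\tau0}$. Then $e_\tau=e_{\tau0}+e_{\tau1}$, and $e_\tau\ge u_\tau$ by induction. Let $\Delta=\{0,1\}^{\mathbb N}$ and assign $e_\tau$ to the indicator of the cylinder determined by $\tau$. This defines a positive operator of norm at most $\frac32$ on the locally constant functions. It extends to a positive operator $S_0:C(\Delta)\to Y$.

For $\omega\in\Delta$ the sequence $(e_{\omega|n})$ decreases and its terms have norm at least $1$. By (1) there is $z_\omega^*\in Z$ such that the positive measure $S_0^*z_\omega^*$ has an atom of mass at least $1$ at $\omega$. Fix a continuous surjection $p:\Delta\to[0,1]$. Then (iii) holds with $S\varphi=S_0(\varphi\circ p)$ and $z_t^*=z_\omega^*$, where $p(\omega)=t$ ∎

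A convex function with values in a subspace of $Y$ may have subgradients with values outside that subspace. For separable $Y$ a category argument excludes all of them.

**Lemma 6.** *Let $Y$ contain a positive copy of $C[0,1]$. Then there is a Lipschitz convex function $f:\mathbb R\to Y$ which is differentiable at no point of $(0,1)$. If $Y$ is separable, then $f$ can be chosen with $\partial^\le f(x)=\emptyset$ for all $x\in(0,1)$, even after restriction to $(0,1)$.*

**Proof.** Take $S$ and $z_t^*$ from Lemma 5(iii). For $\pi\in C[0,1]$ with range $[0,1]$ the function
$$f(x)=S\big((x-\pi)^+\big)$$
is Lipschitz and convex. If $\pi(t)=x$ and $s>0$, then $q_s(x,1)-q_{-s}(x,1)=S\varphi$ with $\varphi\ge0$ and $\varphi(t)=1$. Hence $j(x,1)\ge1$ on $(0,1)$.

Now let $(y_n)$ be dense in $Y$, and put
$$E_n=\{t\in[0,1]:z_t^*(y_n)>\tfrac34\}.$$
For each $n$ with $\emptyset\ne E_n\ne[0,1]$ consider the open set
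$$G_n=\{\pi\in C[0,1]:\pi(t)>\pi(t')\text{ for some }t\in E_n,\ t'\notin E_n\}.$$
Since $[0,1]$ is connected, there are arbitrarily close points $t\in E_n$ and $t'\notin E_n$. So $G_n$ is dense. By Baire's theorem some non-constant $\pi$ belongs to all these sets. After an increasing affine change of its values, its range is $[0,1]$.

Suppose that $y\in Y=L(\mathbb R,Y)$ is a subgradient of $f|_{(0,1)}$ at $x$. Let $s>0$ be small, depending on $t$.

- If $\pi(t)<x$, then $y\ge q_{-s}(x,1)=S\varphi$ with $\varphi\ge0$ and $\varphi(t)=1$. So $z_t^*(y)\ge1$.
- If $\pi(t)>x$, then $y\le q_s(x,1)=S1-S\varphi$ with $\varphi\ge0$ and $\varphi(t)=1$. So $z_t^*(y)\le\frac12$.

Choosing $n$ with $\|y-y_n\|<\frac14$, we get
$$\{\pi<x\}\subset E_n\subset\{\pi\le x\}.$$
Thus $\emptyset\ne E_n\ne[0,1]$ and $\pi\notin G_n$, a contradiction ∎

**3.2 A density result for separable domains.** We can now state the main result.

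**Theorem 1.** *For a Banach space $Y$ ordered by a closed normal cone the following assertions are equivalent:*

(a) *$Y$ contains no positive copy of $C[0,1]$.*

(b) *For every open convex subset $U$ of a separable Banach space, every continuous convex $f:U\to Y$ and every $k\in\mathbb N$, the set $\Sigma_k(f)$ is covered by countably many Lipschitz surfaces of codimension $k$.*

(c) *Every continuous convex $f:(0,1)\to Y$ is differentiable at some point.*

*If $Y$ is separable, they are also equivalent to:*

(d) *Every continuous convex $f:(0,1)\to Y$ has a subgradient at some point.*

**Proof.** The implications (b) ⇒ (c) ⇒ (d) follow from Lemma 2. Lemma 6 gives (c) ⇒ (a), and also (d) ⇒ (a) for separable $Y$. It remains to suppose that (b) fails for some $f$ and $k$, and to construct a set $A$ as in Lemma 5(ii).

*Step 1: Reduction to uniformly singular points.* Call a subset of $X$ *small* if countably many Lipschitz surfaces of codimension $k$ cover it. The set $U$ is a countable union of open balls on which $f$ is Lipschitz. We may therefore assume that $f$ is $L$-Lipschitz on $U$.

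Fix a dense sequence in $X$. For $x\in\Sigma_k(f)$, some $k$ of its terms are linearly independent modulo $D_f(x)$. Then $j(x,\cdot)$ is a norm on their span $V$, so it has a positive minimum on the unit sphere $S_V$. Only countably many spaces $V$ occur. Hence there are a $k$-dimensional subspace $V$ and $\rho>0$ such that
$$N=\{x\in U:j(x,v)\ge\rho\text{ for all }v\in S_V\}$$
is not small.

Remove from $N$ all its small relatively open subsets. Their union is small by the Lindelöf property. The remaining set $P$ is non-empty, and no *portion* of $P$, that is, no non-empty relatively open subset, is small.

*Step 2: Directions of chords.* The *direction* of a pair $x_0\ne x_1$ is $(x_1-x_0)/\|x_1-x_0\|$. Let $\emptyset\ne Q\subset S_V$. Call a portion *$Q$-rich* if each of its subportions contains pairs whose directions are arbitrarily close to $Q$. This property passes to subportions and to larger sets $Q$.

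The set $P$ is $S_V$-rich. Otherwise, all directions $w$ in some portion $P'$ satisfy $\operatorname{dist}(w,S_V)\ge\eta>0$. Let $\Pi$ be the projection along $V$ onto a closed complement $H$. Then
$$\|\Pi w\|\ge\operatorname{dist}(w,V)\ge\eta/2 .$$
So $P'$ is the graph of a Lipschitz map from $\Pi(P')$ into $V$. This map extends coordinatewise to a Lipschitz map on $H$. Hence $P'$ is small, which is impossible.

Next, if $P'$ is $Q$-rich and $Q=Q_1\cup\dots\cup Q_n$, then some subportion of $P'$ is $Q_i$-rich for some $i$. Otherwise we could choose portions $P'\supset P_1\supset\dots\supset P_n$ such that the directions in $P_i$ stay at a positive distance from $Q_i$. The directions in $P_n$ would then stay at a positive distance from $Q$.

Write $B(x,\delta)$ for open balls. Let $R$ be the set of all $(x,v)\in P\times S_V$ such that, for every $\delta>0$, the set $P\cap B(x,\delta)$ contains an $(S_V\cap B(v,\delta))$-rich portion. We claim that
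$$P'\text{ is $Q$-rich and }x\in P'\quad\Longrightarrow\quad(x,v)\in R\text{ for some }v\in\overline Q. \tag{3}$$
Indeed, $Q$ is totally bounded. By the preceding paragraph, $P'\cap B(x,\frac1n)$ contains a $Q^{(n)}$-rich portion for some $Q^{(n)}\subset Q$ of diameter at most $\frac1n$. Any cluster point $v$ of a sequence $v^{(n)}\in Q^{(n)}$ satisfies (3). In particular, $R\ne\emptyset$.

*Step 3: Second differences.* For a unit vector $v$ and $t>0$ put
$$m(x,v,t)=\frac{f(x+2tv)-f(x+tv)}t-\frac{f(x-tv)-f(x-2tv)}t ,$$
provided that the four points belong to $U$. Convexity and the Lipschitz condition give
$$m(x,v,t)\ge q_t(x,v)-q_{-t}(x,v)\ge0, \tag{4}$$
$$\|m(x,v,t)-m(x',v',t)\|\le L\Big(\frac4t\|x-x'\|+6\|v-v'\|\Big). \tag{5}$$
Further, if $x_1=x_0+4sw$ with $\|w\|=1$ and $0<6s\le t$, then
$$m(x_0,w,t)\ge m(x_0,w,s)+m(x_1,w,s). \tag{6}$$
To see this, let $\langle\alpha,\beta\rangle$ denote the slope of $r\mapsto f(x_0+rw)$ over $[\alpha,\beta]$. The difference of the two sides of (6) is
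$$\big(\langle t,2t\rangle-\langle5s,6s\rangle\big)+\big(\langle2s,3s\rangle-\langle s,2s\rangle\big)+\big(\langle-2s,-s\rangle-\langle-2t,-t\rangle\big).$$
Each of the three terms belongs to $K$.

*Step 4: The set $A$.* Define
$$A=\{m(x,v,t):(x,v)\in R,\ t>0,\ B(x,3t)\subset U\}.$$
This set is non-empty. By (4) and $P\subset N$, it lies in $K$ and its elements have norm at least $\rho$.

Take $y=m(x,v,t)\in A$ and $0<\delta<t/3$. There is an $(S_V\cap B(v,\delta))$-rich portion $P'\subset B(x,\delta)$. It contains a pair $x_0\ne x_1$ whose direction $w$ satisfies $\|w-v\|<2\delta$. By (3) there are $v_0,v_1$ with $(x_i,v_i)\in R$ and $\|v_i-v\|\le\delta$.

Put $s=\frac14\|x_1-x_0\|$, so that $s<\delta/2$. Then $6s<t$ and $B(x_i,3s)\subset U$, so the elements $y_i=m(x_i,v_i,s)$ belong to $A$. All points occurring in (6) lie in $B(x,3t)$. From (5) we get
$$\|y-m(x_0,w,t)\|\le L\Big(\frac4t+12\Big)\delta,\qquad\|y_i-m(x_i,w,s)\|\le18L\delta .$$
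Together with (6) this gives
$$\operatorname{dist}(y-y_0-y_1,K)\le L\Big(\frac4t+48\Big)\delta .$$
Since $\delta$ can be arbitrarily small, $y\in\overline{A+A+K}$. By Lemma 5, assertion (a) fails ∎

For $X=\mathbb R^n$, assertion (b) shows that $\Sigma_k(f)$ has $\sigma$-finite $(n-k)$-dimensional Hausdorff measure. In particular, $f$ is differentiable almost everywhere. For subdifferentials we obtain the following statement.

**Corollary 1.** *Let $X$ be separable, let $Y$ contain no positive copy of $C[0,1]$, and let $f:U\to Y$ be continuous and convex. Then $G=U\setminus\Sigma_1(f)$ is a dense $G_\delta$-subset of $U$, and $\partial^\le f(x)=\{f'(x)\}$ for $x\in G$. Moreover:*

(i) *If $x\in G$, $k^0\in K$ and $T_\varepsilon\in\partial^\le_{\varepsilon k^0}f(x)$, then $T_\varepsilon h\to f'(x)h$ as $\varepsilon\downarrow0$, for every $h\in X$.*

(ii) *If $x_0\in U$, $k^0\in\operatorname{int}K$ and $\varepsilon>0$, then $f'(x)\in\partial^\le_{\varepsilon k^0}f(x_0)$ for all $x\in G$ sufficiently close to $x_0$.*

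**Proof.** Density follows from Theorem 1 and Baire's theorem. The set $G$ is the common zero set of the upper semicontinuous functions $j(\cdot,v)$, with $v$ running through a dense sequence. So it is a $G_\delta$-set.

For (i), let $t>0$ be small. Both $T_\varepsilon h$ and $f'(x)h$ lie between $q_{-t}(x,h)-\varepsilon k^0/t$ and $q_t(x,h)+\varepsilon k^0/t$. Take $t=\sqrt\varepsilon$.

For (ii), the subgradient inequality at $x$ gives
$$f'(x)h\le f(x_0+h)-f(x_0)+\big[f(x_0)-f(x)+f'(x)(x-x_0)\big].$$
The bracket tends to zero as $x\to x_0$, so it is eventually below $\varepsilon k^0$ ∎

The theorem also characterizes a class of Banach spaces with no order given in advance.

**Corollary 2.** *A Banach space satisfies assertion* (b) *of Theorem 1 for every closed normal cone if and only if it contains no isomorphic copy of $C[0,1]$.*

**Proof.** The image of the positive cone of $C[0,1]$ under an isomorphic embedding is closed and normal. Apply Theorem 1 ∎

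**3.3 Gâteaux differentiability spaces.** For non-separable domains we reduce the problem to a single scalar function. The lattice case of the next lemma is closely related to the results on weak order units in [13]. We derive it from Lemma 5.

**Lemma 7.** *Suppose that*

(i) *$Y$ is a separable Banach lattice with positive cone $K$ which contains no positive copy of $C[0,1]$*

*or*

(ii) *$Y^*$ is separable.*

*Then there is $z^*\in(K^*)^0$ such that every decreasing sequence $(y_n)$ in $K$ with $z^*(y_n)\to0$ converges to zero in norm.*

**Proof.** Any $z^*\in K^*$ with this property is strictly positive, as constant sequences show. In case (ii) take $z^*=\sum2^{-i}z_i^*$, where $(z_i^*)$ is norm dense in $Z$, and apply (1).

In case (i) suppose that no such $z^*$ exists. Given countably many elements of $Z$, apply this supposition to their weighted sum and then use (1). By transfinite recursion we obtain, for $\alpha<\omega_1$, decreasing sequences $(y_n^\alpha)_n$ in $K$ and functionals $z_\alpha^*\in Z$ with
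$$\inf_n z_\alpha^*(y_n^\alpha)\ge1,\qquad\lim_n z_\beta^*(y_n^\alpha)=0\quad(\beta<\alpha).$$
Put
$$\nu_\alpha(y)=\lim_n z_\alpha^*(y\wedge y_n^\alpha)\qquad(y\in K).$$
These functions are $1$-Lipschitz for the equivalent norm $\|y\|_0=\|\,|y|\,\|$. Let
$$A=\{y\in K:\nu_\alpha(y)>\tfrac12\text{ for uncountably many }\alpha\}.$$
The elements of $A$ have norm at least $\frac12$. Since $Y$ is separable and $\nu_\alpha(y_1^\alpha)\ge1$, the set $A$ is non-empty.

Let $y\in A$, and choose $\delta>0$ such that $J=\{\alpha:\nu_\alpha(y)>\frac12+\delta\}$ is uncountable. The space $(Z,w^*)\times Y^{\mathbb N}$ is second countable. After discarding countably many indices, every neighbourhood of every point $(z_\alpha^*,(y_n^\alpha)_n)$ with $\alpha\in J$ contains the corresponding points for uncountably many indices in $J$.

Take $\beta<\alpha$ in $J$ and $n$ with $z_\beta^*(y_n^\alpha)<\delta$. Set $y'=y\wedge y_n^\alpha$ and $y''=y-y'$. Uncountably many $\xi\in J$ satisfy $\|y_n^\xi-y_n^\alpha\|_0<\delta$, and for these
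$$\nu_\xi(y')\ge\nu_\xi(y\wedge y_n^\xi)-\delta=\nu_\xi(y)-\delta>\tfrac12 .$$
Also, uncountably many $\xi\in J$ satisfy $z_\xi^*(y_n^\alpha)<\delta$. Since $y\wedge u\le(y''\wedge u)+y'$ for $u\in K$, these indices satisfy
$$\nu_\xi(y'')\ge\nu_\xi(y)-z_\xi^*(y')>\tfrac12 .$$
Hence $y=y'+y''\in A+A$. By Lemma 5 this contradicts (i) ∎

**Theorem 2.** *Let $Y$ satisfy assumption* (i) *or* (ii) *of Lemma 7. Then there is $z^*\in(K^*)^0$ such that*
$$D_f(x)=D_{z^*\circ f}(x)$$
*for every open convex subset $U$ of any Banach space $X$, every continuous convex $f:U\to Y$ and every $x\in U$. In particular, if $X$ is a Gâteaux differentiability space, then $f$ is densely Gâteaux differentiable and the domain of $\partial^\le f$ is dense in $U$.*

**Proof.** For $v\in X$ and large $n$, the elements $q_{1/n}(x,v)-q_{-1/n}(x,v)$ form a decreasing sequence in $K$. Apply Lemma 7 and then Lemma 2 ∎

**3.4 Arbitrary domains.** If nothing is assumed about $X$, then for separable $Y$ it is as restrictive to ask for a subgradient at one point as to ask for subgradients everywhere.

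**Theorem 3.** *Let $Y$ be a separable Banach space ordered by a closed normal cone, and let $\Gamma$ be uncountable. The following assertions are equivalent:*

(a) *$Y$ contains no positive copy of $c$.*

(b) *Every continuous convex $Y$-valued function on an open convex subset of a Banach space has a subgradient at every point.*

(c) *Every Lipschitz convex $f:\ell_1(\Gamma)\to Y$ has a subgradient at some point.*

**Proof.** Lemmas 3 and 4 give (a) ⇒ (b), and (b) ⇒ (c) is clear. Suppose that (a) fails. Take $d_n$ and $e$ as in (2), and choose $z_n^*\in Z$ with $z_n^*(d_n)\ge1$. We first construct nested order intervals with empty intersection.

Call $(M,u)$ *admissible* if $M\subset\mathbb N$ is infinite and $\sum_{n\in F}d_n\le u$ for every finite $F\subset M$. Let $\lambda$ be the infimum of $\liminf_{n\in M}z_n^*(u)$ over all admissible pairs. Then $1\le\lambda<\infty$. Fix an admissible pair $(M,u)$ with $z_n^*(u)\le\lambda+\frac12$ for all $n\in M$.

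For $E\subset M$ and $n\ge0$ put
$$a_n=\sum_{i\in E,\ i\le n}d_i,\qquad b_n=u-\sum_{i\in M\setminus E,\ i\le n}d_i .$$
The intervals $[a_n,b_n]$ are non-empty and decreasing. Suppose that for every $E$ they have a common point $y_E$. If $E\setminus E'$ is infinite, then both $(E\setminus E',y_E)$ and $(E\setminus E',u-y_{E'})$ are admissible. Therefore
$$\|y_E-y_{E'}\|\ge\liminf_{n\in E\setminus E'}z_n^*(y_E-y_{E'})\ge2\lambda-\big(\lambda+\tfrac12\big)\ge\tfrac12 .$$
An uncountable almost disjoint family of infinite subsets of $M$ now contradicts separability. So $\bigcap_n[a_n,b_n]=\emptyset$ for some $E$.

For this $E$ define $g(s)=b_{\lfloor1/s\rfloor}$ and $g(-s)=a_{\lfloor1/s\rfloor}$ for $s>0$. The step function $g$ is bounded and increasing. Hence
$$\phi(t)=\int_0^tg(s)\,ds$$
is Lipschitz and convex. A subgradient $y$ of $\phi$ at $0$ would satisfy
$$a_n\le-n\phi(-\tfrac1n)\le y\le n\phi(\tfrac1n)\le b_n\qquad(n\in\mathbb N).$$
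Thus $\partial^\le\phi(0)=\emptyset$.

The function $f(x)=\sum_{\alpha\in\Gamma}\phi(x_\alpha)$ is Lipschitz and convex on $\ell_1(\Gamma)$. Every $x$ has a vanishing coordinate. A subgradient of $f$ at $x$ would map the corresponding unit vector into $\partial^\le\phi(0)$. So (c) fails ∎

A separable Banach lattice is order complete if and only if its cone is regular (see [14: Section 2.4]). The three theorems therefore show what the two alternative hypotheses of [9: Theorem 2] achieve for the subdifferential $\partial^\le$.

**Corollary 3.** *For a separable Banach lattice $Y$ exactly one of the following cases occurs.*

1. *$Y$ is order complete. Then continuous convex $Y$-valued functions have subgradients everywhere, on every Banach space.*
2. *$Y$ is not order complete and contains no positive copy of $C[0,1]$. Then such functions have subgradients densely on every Gâteaux differentiability space, but for uncountable $\Gamma$ one of them on $\ell_1(\Gamma)$ has none.*
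3. *$Y$ contains a positive copy of $C[0,1]$. Then one of them on $(0,1)$ has no subgradient.*

**Remarks.** a) Normality cannot be omitted from Theorem 1. Order the Hilbert space $W^{1,2}(0,1)$ pointwise and put $f(x)(t)=|x-t|$. This function is continuous and convex. A subgradient at $x\in(0,1)$ would equal $\operatorname{sign}(x-t)$ for $t\ne x$, which is impossible.

b) Separability of $Y$ is needed for assertion (d) of Theorem 1. The lattice $\ell_\infty$ contains a positive copy of $C[0,1]$, but it is order complete and so satisfies (d).

c) At least one of $X$ and $Y$ has to be restricted in size. Take $\phi:\mathbb R\to c$ from the proof of Theorem 3 and an uncountable set $\Gamma$. Then $x\mapsto(\phi(x_\alpha))_\alpha$ is a Lipschitz convex function from $\ell_2(\Gamma)$ into the Asplund lattice $c_0(\Gamma;c)$, and it has no subgradient.

d) The estimate for $\|T-T_0\|$ in [9: Theorem 2] has no counterpart for $\partial^\le$. For $f(x)=(|x|,|x-\varepsilon|)$ on $\mathbb R$ and $k^0=(1,1)$ we have $0\in\partial^\le_{\varepsilon k^0}f(0)$. Yet every subgradient at every point has a coordinate equal to $\pm1$.

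e) We have not decided whether the density assertion of Theorem 2 holds for every separable $Y$ with a closed normal cone and no positive copy of $C[0,1]$. Theorem 1 settles this when $X$ is separable.
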